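# When Is Label Propagation a Posterior? Gaussian Rigidity of Pointwise Smoothness on Branching Graphs

Claude

*Autonomous unpublished manuscript*

Label propagation predicts each unlabeled point by an average of its neighbors, and its outputs are often read as probabilities. We ask which joint laws of the labels make these outputs true posterior means for every finite set of unlabeled points. Gaussian fields are known to do so.

Our main theorem (Proposition 4) is a converse. Take any connected, locally finite weighted graph with infinitely many points of degree at least three. Every such law with finite fourth moments is a Gaussian free field, up to a random scale (possibly zero) and a random harmonic shift. We assume no Markov property, no symmetry, and nothing about conditional variances. For stationary fields on $\mathbb Z^d$, $d\ge2$, finite variance suffices.

The proof also applies to finite graphs. On the Gaussian kernel graph of $n\ge3$ unlabeled points drawn from a density, it shows that soft labels in $[0,1]$ with this property have posterior variance at most $4.1/(n-2)$. For hard labels with a constant positive damping factor and a fully supported prior, we list all finite connected graphs on which such a law exists.

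The paper is arranged as follows: 1) *Technical Proofs:* the results and their proofs; 2) *Additional Discussion:* the relation to earlier work, and what remains open; 3) *Additional Examples:* constructions that test the hypotheses and the bounds.

## 1 Technical Proofs

Let $\mathcal X$ be a finite or countable set of at least two points. Let $W$ be a symmetric nonnegative matrix on $\mathcal X$ with zero diagonal. We assume that its graph is connected and that every point has finite *degree*, meaning its number of neighbors. A subset of $\mathcal X$ always carries the induced subgraph. Write $Z_i\triangleq\sum_jW_{ij}$.

Fix damping factors $\alpha_i\in[0,1)$ and a prior mean $\bar y$. Given real labels $Y_j$ outside a finite set $B$, *label propagation* returns the solution $f^B$ of

$$f_i=(1-\alpha_i)\sum_j\frac{W_{ij}}{Z_i}f_j+\alpha_i\bar y\quad(i\in B),\qquad f_i=Y_i\quad(i\notin B).\tag{1}$$

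The case $\alpha_i=0$ is the harmonic solution of Zhu et al. (2003). A constant $\alpha_i=\alpha$ gives the label coupling of Fang et al. (2014) in its discriminative form. We always assume that $B\ne\mathcal X$ or that some $\alpha_i>0$, so that Eq. 1 has a unique solution.

Define $A_{ii}\triangleq Z_i/(1-\alpha_i)$ and $A_{ij}\triangleq-W_{ij}$ for $i\ne j$. The submatrix $A_{BB}$ is positive definite. Let $G^B$ be its inverse, extended by zero. The entry $G^B_{ij}$ is positive when $i$ and $j$ lie in one component of $B$, and is zero otherwise.

With $\xi\triangleq A(Y-\bar y\mathbf 1)$, the prediction error is $R^B\triangleq Y-f^B=G^B\xi$. For $i\in B$, block inversion gives

$$G^B_{jk}=G^{B\setminus i}_{jk}+\frac{G^B_{ij}G^B_{ik}}{G^B_{ii}},\qquad R^B_j=R^{B\setminus i}_j+\frac{G^B_{ij}}{G^B_{ii}}R^B_i.\tag{2}$$

Finally, $\mathcal F_B$ denotes the $\sigma$-field generated by the labels outside $B$.

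### 1.1 Posterior Means

DEFINITION 1 (HARNESS): An integrable random field $Y$ is a *harness on $B$* if

$$\mathbb E\left[Y_i\mid Y_j,\ j\ne i\right]=(1-\alpha_i)\sum_j\frac{W_{ij}}{Z_i}Y_j+\alpha_i\bar y,\qquad\forall i\in B.\tag{3}$$

It is a *harness* if Eq. 3 holds at every point. An *error field on $B$* is an integrable random vector $R\in\mathbb R^B$ such that $\mathbb E[(A_{BB}R)_i\mid R_{B\setminus i}]=0$ for all $i\in B$. ■

The term "harness" is due to Hammersley (1967). The first proposition is classical in substance (Williams, 1973).

PROPOSITION 1 (POSTERIOR MEANS):

(a) $Y$ is a harness on $B$ if and only if $\mathbb E[Y\mid\mathcal F_U]=f^U$ for every $U\subseteq B$.

(b) In that case, conditionally on $\mathcal F_B$, the vector $R^B$ is almost surely an error field on $B$.

(c) A square-integrable error field $R$ on a connected set $B$ has mean zero and covariance $sG^B$. Here $s=\mathbb E[(A_{BB}R)_i^2]/A_{ii}$ for every $i\in B$. ■

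PROOF: (a) Eq. 3 says that $\mathbb E[\xi_i\mid\mathcal F_{\{i\}}]=0$. Hence $\mathbb E[R^U\mid\mathcal F_U]=G^U\mathbb E[\xi\mid\mathcal F_U]=0$, and $f^U$ is $\mathcal F_U$-measurable. The converse is the case $U=\{i\}$.

(b) We have $A_{BB}R^B=\xi_B$. Moreover, $\mathcal F_B$ and $R^B_{B\setminus i}$ together generate $\mathcal F_{\{i\}}$.

(c) The mean vanishes because $A_{BB}\mathbb E R=0$. Let $C$ be the covariance. Since $(A_{BB}R)_i$ is uncorrelated with $R_j$ for $j\ne i$, we have $A_{BB}C=\operatorname{diag}(s_i)$ for some numbers $s_i$. The matrix $A_{BB}CA_{BB}=\operatorname{diag}(s_i)A_{BB}$ is symmetric, so $s_i=s_j$ along every edge. Its diagonal gives the formula for $s$. ■

### 1.2 Exceptional Graphs

Our argument fails on one family of graphs, which we isolate first.

DEFINITION 2 (SPIDER): A *spider* is a finite weighted graph of one of two kinds:

- a single point with any number of pendant paths;
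- a clique with product weights $W_{ij}=w_iw_j$, with at most one pendant path at each of its points.

The weights on the paths are arbitrary. We write $r(B)$ for the least number of points whose deletion from $B$ leaves a spider. ■

A point of a connected set is *non-cut* if the set stays connected without it.

PROPOSITION 2 (SPIDERS): Let $B$ be connected and write $G=G^B$.

(a) $B$ is a spider if all distinct non-cut points $i,j,k,l$ satisfy

$$G_{ij}G_{kl}=G_{il}G_{kj}.\tag{4}$$

(b) If $B$ has maximum degree at most $\Delta$ and has $b$ points of degree at least three, then $r(B)+1\ge b/(4\Delta)$. If $\mathcal X$ has infinitely many points of degree at least three, then $r(B)\to\infty$ as $B\uparrow\mathcal X$.

(c) Suppose $B$ consists of $n\ge3$ distinct points of $\mathbb R^d$, with $W_{ij}=\exp(-\|x_i-x_j\|^2/2\tau^2)$ for $i\ne j$. Then $r(B)\ge n-d-2$. If the points are drawn independently from a density, then $r(B)=n-3$ almost surely. ■

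PROOF: (a) Assume $|B|\ge2$, and let $N$ be the set of non-cut points. We make two observations about a cut point $v$ and a component $C$ of $B\setminus v$.

First, $C$ contains a point of $N$, for instance one farthest from $v$. If it contains only one, then $C$ is a pendant path. Indeed, $C\cup\{v\}$ then has at most two non-cut points. Leaves of spanning trees are non-cut, so this graph has maximum degree at most two and is not a cycle. It is therefore a path, and $v$ is one of its ends because $C$ is connected.

Second, $N$ cannot have two points $i,j$ inside $C$ and two points $k,l$ outside $C$. In that case Eq. 2 would give

$$G_{ij}G_{kl}>\frac{G_{iv}G_{jv}G_{kv}G_{lv}}{G_{vv}^2}=G_{il}G_{kj}.$$

Now form the block-cut tree of $B$, and weight each block by the number of its points in $N$. Choose a centroid, that is, a node whose removal leaves subtrees of weight at most $|N|/2$.

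Suppose the centroid is a cut point $v$. By the two observations, every component of $B\setminus v$ contains exactly one point of $N$ and is a pendant path. So $B$ is a spider.

Suppose instead that the centroid is a block $K$. By the same observations, the part of $B$ hanging from any cut point $v\in K$ is a single pendant path. It remains to show that $K$ is a clique with product weights. This is automatic for an edge or a triangle, so let $|K|\ge4$.

For $v\in K$, let $v'$ be the end of the path at $v$, or $v'=v$ if there is no such path. Then $v'\in N$, and Eq. 2 gives

$$G_{v'w'}=\frac{G_{v'v}}{G_{vv}}\,\frac{G_{w'w}}{G_{ww}}\,G_{vw}\qquad(v\ne w).$$

So Eq. 4 holds on $K$. A positive symmetric array satisfying Eq. 4 has product form off the diagonal: take $g_v^2=G_{vw}G_{vu}/G_{wu}$, which does not depend on $w$ and $u$. Hence $G_{KK}=\operatorname{diag}(e)+gg^\top$ with $g>0$. At most one $e_w$ is zero, since $G_{KK}$ is invertible.

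Eliminating the pendant paths changes only diagonal entries of $A_{KK}$. Thus the off-diagonal entries of $G_{KK}^{-1}$ are $-W_{vw}$. With $a\triangleq G_{KK}^{-1}g$, the identity $G_{KK}^{-1}G_{KK}=I$ gives

$$W_{vw}e_w=a_vg_w\qquad(v\ne w).$$

Each $v$ has two neighbors in the block, and one of them has $e_w\ne0$. So every $a_v$ is nonzero. It follows that every $e_w$ is nonzero and that $W_{vw}=a_vg_w/e_w>0$ for all $v\ne w$. These weights satisfy the relations in Eq. 4, so they have product form.

(b) A *claw* is a point together with three of its neighbors. Suppose $B$ contains $M$ disjoint claws with pairwise non-adjacent centers. In a spider, any two points of degree at least three are adjacent. So an induced spider contains at most one of these claws in full, and $r(B)\ge M-1$.

Choose claws greedily, each time excluding as future centers the four chosen points and their neighbors. Each choice excludes at most $4\Delta$ points, which proves the first claim. In the infinite graph each choice excludes finitely many points, so the process never ends. This proves the second claim.

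(c) The graph is complete, so an induced spider is a clique with product weights. On such a clique of $k$ points, $\|x_i-x_j\|^2=a_i+a_j$ for $i\neq j$ and some numbers $a_i$. Let $a_1$ be the smallest, so that $a_i>0$ for $i\ge2$.

The Gram matrix of the vectors $x_i-x_1$ is $\operatorname{diag}(a_2,\ldots,a_k)+a_1\mathbf 1\mathbf 1^\top$. Its rank is at least $k-2$, so $k\le d+2$. If $k\ge4$, then $\langle x_2-x_1,x_3-x_4\rangle=0$, which is a null event for points drawn from a density. Any three points form a spider. ■

### 1.3 Rigidity of Moments

Let $\Gamma\sim\mathcal N(0,G^B)$, which is an error field on $B$. We call an error field $R$ *elliptical at order $m$* if there is a constant $\mu$ such that

$$\mathbb E(t\cdot R)^m=\mu\,\mathbb E(t\cdot\Gamma)^m,\qquad\forall t\in\mathbb R^B.\tag{5}$$

By polarization, the same relation then holds for every homogeneous polynomial of degree $m$. For odd $m$, it says that all moments of order $m$ vanish.

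PROPOSITION 3 (MOMENT RIGIDITY): Let $B$ be connected and let $1\le m\le r(B)+2$. Every error field on $B$ with finite $m$th moments is elliptical at order $m$. ■

PROOF: Orders one and two hold on every connected set, as in Proposition 1(c). Let $k^*=|B|-r(B)$ be the size of the largest induced spider in $B$. We show by induction on $m\ge3$ that the conclusion holds on every connected $U\subseteq B$ with $|U|\ge k^*+m-2$. Such a set $U$ is not a spider, and has at least three points.

Let $R$ be an error field on $U$ with finite $m$th moments. Put $G=G^U$ and $\Gamma\sim\mathcal N(0,G)$, and define

$$T(t)\triangleq\mathbb E(t\cdot R)^m,\qquad Q(t)\triangleq t^\top Gt,\qquad p_i(t)\triangleq(Gt)_i.$$

*Conditioning on one point.* Let $i$ be a non-cut point of $U$, and put $R'_j=R_j-(G_{ij}/G_{ii})R_i$. By Eq. 2 and Proposition 1(b), $R'$ is conditionally on $R_i$ an error field on the connected set $U\setminus i$. By induction it is conditionally elliptical at all orders below $m$. Therefore

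$$\begin{aligned}
\frac1m\frac{\partial T}{\partial t_i}
&\overset{1}{=}\mathbb E\Big[R_i\Big(\frac{p_i}{G_{ii}}R_i+t\cdot R'\Big)^{m-1}\Big]\\
&\overset{2}{=}\sum_{k=0}^{m-1}\binom{m-1}{k}\Big(\frac{p_i}{G_{ii}}\Big)^{m-1-k}\,\mathbb E\Big[R_i^{m-k}\,\mathbb E\big[(t\cdot R')^k\mid R_i\big]\Big]\\
&\overset{3}{=}\sum_{k\text{ even}}c_{ik}\,p_i^{m-1-k}\Big(Q-\frac{p_i^2}{G_{ii}}\Big)^{k/2},
\end{aligned}\tag{6}$$

where the constants $c_{ik}$ do not depend on $t$. Step 1 substitutes the definition of $R'$. Step 2 expands the power, and each term is integrable by Hölder's inequality. Step 3 uses conditional ellipticity and the identity $t^\top G^{U\setminus i}t=Q-p_i^2/G_{ii}$.

Thus $\partial T/\partial t_i=F_i(p_i,Q)$, where $F_i$ is a linear combination of the monomials $p^aQ^b$ with $a+2b=m-1$.

*Comparing two points.* The set $U$ has at least two non-cut points. For any two of them, $i\ne j$, the equality of mixed partial derivatives gives

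$$G_{ij}\,\partial_1F_i(p_i,Q)+2p_j\,\partial_2F_i(p_i,Q)=G_{ij}\,\partial_1F_j(p_j,Q)+2p_i\,\partial_2F_j(p_j,Q).\tag{7}$$

The map $t\mapsto(p_i,p_j,Q)$ has rank three at the coordinate vector of any third point. So Eq. 7 is a polynomial identity in three independent variables.

The right side of Eq. 7 is affine in $p_i$. Differentiating twice in $p_i$ yields $G_{ij}\partial_1^3F_i+2p_j\partial_1^2\partial_2F_i=0$. Since $G_{ij}>0$, both derivatives vanish. Hence $F_i$ can contain only the monomials $Q^b$, $pQ^b$ and $p^2$. There are three cases.

- If $m$ is even, then $F_i=c_ipQ^{m/2-1}$. Setting $p_i=p_j=0$ in Eq. 7 shows that all $c_i$ equal one constant $c$. So $T-(c/m)Q^{m/2}$ does not depend on any non-cut coordinate.
- If $m\ge5$ is odd, then $F_i=c_iQ^{(m-1)/2}$. Eq. 7 gives $c_ip_j=c_jp_i$, so $F_i=0$.
- If $m=3$, then $F_i=a_ip^2+b_iQ$, and Eq. 7 gives $b_j=a_iG_{ij}$ for all distinct non-cut $i,j$. By Proposition 2(a), some four non-cut points violate Eq. 4. If one $a_i$ were nonzero, these equations would make all of them nonzero, and $G_{ij}=b_j/a_i$ would satisfy Eq. 4. So all $a_i$ and $b_i$ vanish.

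In each case there is a constant $\mu$ such that the symmetric array

$$\Theta(i_1,\ldots,i_m)\triangleq\mathbb E[R_{i_1}\cdots R_{i_m}]-\mu\,\mathbb E[\Gamma_{i_1}\cdots\Gamma_{i_m}]$$

vanishes whenever one of its arguments is a non-cut point.

*Cut points.* Call a point *active* if it appears in a nonzero entry of $\Theta$. Every active point is a cut point. Suppose one exists, and choose an active point $v$ and a component $C$ of $U\setminus v$ with $|C|$ as small as possible.

Then $C$ contains no active point. Indeed, $U\setminus C$ is connected, so deleting a cut point that lies in $C$ leaves a component strictly inside $C$.

Take $z\in C$. By Proposition 1(a), $\mathbb E[R_z\mid R_{U\setminus C}]=\gamma R_v$ with $\gamma=G_{zv}/G_{vv}>0$. The same holds for $\Gamma$. All active points lie outside $C$, so for active $i_2,\ldots,i_m$,

$$0=\Theta(z,i_2,\ldots,i_m)=\gamma\,\Theta(v,i_2,\ldots,i_m).$$

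This contradicts the choice of $v$. Hence $\Theta=0$, which completes the induction. The case $U=B$ is the proposition. ■

### 1.4 Gaussian Rigidity

Let $\mathcal X$ be infinite, and let $B_1\subset B_2\subset\cdots$ be finite connected sets that exhaust it. By Eq. 2, $G^{B_k}$ increases to a limit $G$, the Green function. It is finite everywhere in the transient case, which includes the case that some $\alpha_i>0$. Otherwise it is infinite everywhere. When it is finite, the *Gaussian free field* $\Gamma$ is the centered Gaussian field with covariance $G$.

PROPOSITION 4 (GAUSSIAN RIGIDITY): Suppose infinitely many points have degree at least three. Let $Y$ be a square-integrable harness that satisfies at least one of the following conditions:

(i) $\mathbb EY_i^4<\infty$ for every $i$;

(ii) the variables $u_i\triangleq\xi_i^2/A_{ii}$ are uniformly integrable.

Then

$$Y\overset{d}{=}\bar y\mathbf 1+h+\sigma\Gamma,\tag{8}$$

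where $Ah=0$, $\sigma\ge0$, and the random pair $(h,\sigma)$ is independent of $\Gamma$. If $G$ is infinite, the last term is absent. Conversely, every integrable field of this form is a harness. ■

PROOF: Subtracting a constant, we may assume $\bar y=0$. For the converse, $AG=I$ shows that $(A\Gamma)_i$ is centered and independent of $(h,\sigma)$ and $(\Gamma_j)_{j\ne i}$ jointly. This gives Eq. 3.

For the direct statement, let $\mathcal T=\bigcap_k\mathcal F_{B_k}$ and define

$$h\triangleq\mathbb E[Y\mid\mathcal T],\qquad\sigma^2\triangleq\mathbb E[u_i\mid\mathcal T],\qquad R\triangleq Y-h.$$

Then $Ah=\mathbb E[\xi\mid\mathcal T]=0$. By reverse martingale convergence, $R^{B_k}\to R$ coordinatewise, almost surely and in $L^2$. By Proposition 1, for every finite connected $B$ and all $i,j\in B$,

$$\mathbb E[u_i\mid\mathcal F_B]=\mathbb E[u_j\mid\mathcal F_B],\qquad\mathbb E[(R^B_j)^2\mid\mathcal F_B]=G^B_{jj}\,\mathbb E[u_j\mid\mathcal F_B].\tag{9}$$

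So $\sigma$ does not depend on $i$, and $G^{B_k}_{jj}\,\mathbb E\sigma^2\le\mathbb EY_j^2$. If $G$ is infinite, this forces $\sigma=0$, and Eq. 9 gives $Y=h$. From now on $G$ is finite.

*Condition (i) implies (ii).* By Proposition 2(b), $r(B_k)\ge2$ for large $k$. Apply Proposition 3 with $m=4$ to the conditional law of $R^{B_k}$. Let $t$ be the $i$th row of $A_{B_kB_k}$, so that $t\cdot R^{B_k}=\xi_i$ and $t^\top G^{B_k}t=A_{ii}$. It follows that the finite number $\mathbb Eu_i^2$ is the same for all $i\in B_k$, and hence for all $i$. This gives (ii).

*Conditional variances are constant.* Fix $i$, and let $j$ lie in an infinite component $C$ of $\mathcal X\setminus i$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal T$ and $Y_i$. It is contained in $\mathcal F_B$ for every finite $B\subset C$. So by Eq. 9, $\mathbb E[u_l\mid\mathcal G]$ is the same for all $l\in C$.

By (ii) and the Dunford–Pettis theorem, $u_l$ converges weakly in $L^1$ along some sequence of distinct points of $C$. Call the limit $\bar u$. For each $k$, all but finitely many terms of the sequence are $\mathcal F_{B_k}$-measurable, so $\bar u$ is $\mathcal T$-measurable. Therefore

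$$\mathbb E[u_j\mid\mathcal G]=\mathbb E[\bar u\mid\mathcal G]=\bar u.$$

Conditioning on $\mathcal T$ shows that $\bar u=\sigma^2$.

Apply Eq. 9 to the component of $j$ in $B_k\setminus i$. This gives $\mathbb E[(R_j^{B_k\setminus i})^2\mid\mathcal G]=\sigma^2G_{jj}^{B_k\setminus i}$. Letting $k\to\infty$ and using Eq. 2,

$$\mathbb E\Big[\Big(R_j-\frac{G_{ij}}{G_{ii}}R_i\Big)^2\,\Big|\,\mathcal G\Big]=\sigma^2v_{ij},\qquad v_{ij}\triangleq G_{jj}-\frac{G_{ij}^2}{G_{ii}}\ge\frac1{A_{jj}}.\tag{10}$$

Now pass to a regular conditional law given $\mathcal T$. Almost surely, under this law:

- $h$ and $\sigma$ are constants;
- $Y$ is a square-integrable harness;
- $R^{B_k}\to R$ almost surely;
- Eq. 10 holds with conditioning on $R_i$ alone.

The conditional identities are inherited because each can be tested against countably many bounded functions. It suffices to prove that $R\sim\mathcal N(0,\sigma^2G)$ under this law.

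*All moments are finite.* Fix $i$. The set $\mathcal X\setminus i$ has finitely many components, so one of them, $C$, contains infinitely many points of degree at least three. Take an infinite geodesic ray from $i$. It is an induced path, so it cannot contain all of $C$. Choose $j\in C$ off the ray. Then each of $i,j$ lies in an infinite component when the other is deleted, and Eq. 10 holds in both directions.

Put $X=R_i/\sqrt{G_{ii}}$, $X'=R_j/\sqrt{G_{jj}}$ and $\rho=G_{ij}/\sqrt{G_{ii}G_{jj}}\in(0,1)$. Then

$$\mathbb E[(X'-\rho X)^2\mid X]\le\sigma^2,\qquad\mathbb E[(X-\rho X')^2\mid X']\le\sigma^2.$$

Let $K=2/\min\{\rho,1-\rho^2\}$ and $\Phi(x)=\mathbb P(|X|>x)+\mathbb P(|X'|>x)$. Suppose $|X|>Kx$ and $|X'-\rho X|\le x$. Then $|X'|>x$, and

$$|X-\rho X'|\ge(1-\rho^2)|X|-\rho|X'-\rho X|>x.$$

The conditional Chebyshev inequality therefore gives

$$\begin{aligned}\mathbb P(|X|>Kx)&\le\mathbb P(|X|>x,\ |X'-\rho X|>x)+\mathbb P(|X'|>x,\ |X-\rho X'|>x)\\&\le\sigma^2x^{-2}\Phi(x).\end{aligned}$$

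By symmetry, $\Phi(Kx)\le2\sigma^2x^{-2}\Phi(x)$. So $\Phi$ decays faster than every power of $x$, and $R_i$ has all moments.

*The moments are Gaussian.* Fix $m$. For large $k$ we have $m\le r(B_k)+2$, so $R^{B_k}$ is elliptical at order $m$ by Proposition 3. Reverse martingale convergence now holds in $L^m$. Hence the odd moments of $R$ vanish, and there are constants $\mu_l$, with $\mu_0=1$, such that

$$\mathbb E(t\cdot R)^{2l}=\mu_l\,\mathbb E(t\cdot\Gamma)^{2l}$$

for all finitely supported $t$. With $i,j$ as above,

$$\mu_{l+1}\,v_{ij}\,\mathbb E\Gamma_i^{2l}\overset{1}{=}\mathbb E\Big[R_i^{2l}\Big(R_j-\frac{G_{ij}}{G_{ii}}R_i\Big)^2\Big]\overset{2}{=}\sigma^2v_{ij}\,\mathbb ER_i^{2l}\overset{3}{=}\sigma^2\mu_l\,v_{ij}\,\mathbb E\Gamma_i^{2l}.\tag{11}$$

Step 1 uses ellipticity at order $2l+2$ and the independence of a Gaussian residual from its regressor. Step 2 is Eq. 10. Step 3 uses ellipticity at order $2l$.

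Thus $\mu_l=\sigma^{2l}$. Every $t\cdot R$ has the moments of $\mathcal N(0,\sigma^2t^\top Gt)$, and these moments determine the law. ■

Two consequences follow. First, a bounded harness on such a graph has $\sigma=0$, so every label is a deterministic function of its neighbors.

Second, consider $\mathbb Z^d$, $d\ge2$, with unit nearest-neighbor weights and constant $\alpha$. Condition (ii) holds for every stationary field of finite variance, and $h$ is then stationary. If $\alpha>0$, the bound $\mathbb E|h_0|\le(1-\alpha)\mathbb E|h_0|$ gives $h=0$. If $\alpha=0$, the identity $\sum_{j\sim0}\mathbb E(h_0-h_j)^2=2\mathbb E[h_0(Ah)_0]=0$ shows that $h$ is constant in space. So Eq. 8 lists all stationary harnesses of finite variance on these lattices.

### 1.5 Soft Labels

A soft label $Y_i\in[0,1]$ represents the probability of a class at point $i$. Proposition 3 forces high moments to grow at the Gaussian rate, and a bounded variable can do this only if its variance is small.

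PROPOSITION 5 (SOFT LABELS): Let $Y$ take values in $[0,1]$ and be a harness on a connected set $B$ of $n$ points. Then almost surely

$$\operatorname{Var}(Y_i\mid\mathcal F_B)\le\frac{3e}{2(r(B)+1)},\qquad\forall i\in B.\tag{12}$$

The right side is at most $17\Delta/n$ if all degrees in $B$ lie in $[3,\Delta]$. It is almost surely at most $4.1/(n-2)$ on the Gaussian kernel graph of $n\ge3$ points drawn independently from a density. ■

PROOF: Condition on $\mathcal F_B$. The error field $R=R^B$ satisfies $|R_i|\le1$ and has covariance $sG^B$. Let $l=\lfloor r(B)/2\rfloor+1$, and let $\mu$ be the constant in Eq. 5 at order $2l$. Then

$$(sn)^l\overset{1}{\le}\mathbb E(R^\top A_{BB}R)^l\overset{2}{=}\mu\,n(n+2)\cdots(n+2l-2)\overset{3}{\le}\mu\,(3n/2)^l.\tag{13}$$

Step 1 is Jensen's inequality. Step 2 holds because the Gaussian counterpart of the quadratic form is $\chi^2_n$. Step 3 is the inequality of arithmetic and geometric means, with $l-1\le n/2$.

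Since $(2l-1)!!\ge(2l/e)^l$, we obtain

$$1\ge\mathbb ER_i^{2l}=\mu\,(2l-1)!!\,(G^B_{ii})^l\ge\Big(\frac{4l}{3e}\,sG^B_{ii}\Big)^l.$$

Eq. 12 follows from $2l\ge r(B)+1$. The two special cases follow from Proposition 2. ■

For example, let $B=\mathcal X$ be finite, and draw a binary class at point $i$ with probability $Y_i$. Knowledge of the entire field $Y$ then improves on the best constant guess by at most $\sqrt{\operatorname{Var}Y_i}$ in accuracy. On the kernel graph this is $O(n^{-1/2})$, whatever the dimension and bandwidth.

### 1.6 Hard Labels

PROPOSITION 6 (HARD LABELS): Let $\mathcal X$ be finite and $\alpha\in(0,1)$. Let $D$ be a fully supported distribution on a finite set of at least two classes. A joint law with

$$\mathbb P(Y_i=y\mid Y_j,\ j\ne i)=(1-\alpha)\sum_j\frac{W_{ij}}{Z_i}\mathbf 1\{Y_j=y\}+\alpha D(y),\qquad\forall i,y,\tag{14}$$

exists if and only if one of the following holds.

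(a) The graph is complete and all its weights are equal.

(b) $D$ is uniform on two classes, all $Z_i$ are equal, and the graph is a cycle or the complete graph on four points. ■

PROOF: Fix a class $y$. Put $S_i=2\cdot\mathbf 1\{Y_i=y\}-1$, $\beta=2D(y)-1$ and $P_{ij}=W_{ij}/A_{ii}$. Eq. 14 makes the conditional mean of $S_i$, given the other spins, equal to $\sum_jP_{ij}S_j+\alpha\beta$. This number lies strictly between $-1$ and $1$, so the law of $S$ has full support.

The square faces of a cube generate its cycle space. Hence positive one-point conditionals come from a joint law exactly when the following holds. For each pair $i,j$ and each setting of the remaining spins, the odds ratio of $(S_i,S_j)$ is the same whether computed at $i$ or at $j$.

This is automatic for non-adjacent pairs. For an edge, put $\lambda_i=\sum_{k\ne j}P_{ik}S_k+\alpha\beta$. The odds ratio computed at $i$ is

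$$\frac{(1+P_{ij})^2-\lambda_i^2}{(1-P_{ij})^2-\lambda_i^2}=1+\frac{4W_{ij}}{A_{ii}\left[(1-P_{ij})^2-\lambda_i^2\right]}.$$

Since $1-P_{ij}=\alpha+\sum_{k\ne j}P_{ik}$, the last denominator equals

$$\alpha^2(1-\beta^2)A_{ii}+2\alpha\sum_kW_{ik}(1-\beta S_k)+\frac2{A_{ii}}\sum_{k<l}W_{ik}W_{il}(1-S_kS_l),$$

where $k,l\notin\{i,j\}$. Compare this polynomial with the one for $j$. Once the coefficients of $S_kS_l$ agree, the last sums cancel, and the constant terms agree exactly when $Z_i=Z_j$. So a law for $S$ exists if and only if every edge $ij$ satisfies

$$Z_i=Z_j,\qquad\beta W_{ik}=\beta W_{jk},\qquad W_{ik}W_{il}=W_{jk}W_{jl}\quad(k\ne l),\tag{15}$$

for all $k,l\notin\{i,j\}$.

Unless $D$ is uniform on two classes, some class has $\beta\ne0$. The second condition and connectedness then give (a).

Now let $\beta=0$. If all degrees are at most two, equal $Z_i$ leave only a single edge or a cycle, and these satisfy Eq. 15. If some degree is at least three, the third condition gives each neighbor of that point the same closed neighborhood. By connectedness the graph is complete.

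On four points, equal $Z_i$ mean that opposite edges have equal weights, which implies the third condition. On five or more points, there are at least three ratios $W_{ik}/W_{jk}$, and any two have product one. All of them therefore equal one, which gives (a).

Eq. 15 already gives existence in case (b). In case (a), let $n=|\mathcal X|$ and draw a distribution from the Dirichlet law with parameter $\frac{\alpha(n-1)}{1-\alpha}D$. Labels sampled independently from it satisfy Eq. 14. ■

### 1.7 Robustness Analysis

The obstruction for soft labels persists when Eq. 3 holds only approximately. Let $\epsilon_i$ be the expected absolute difference between its two sides at point $i$.

PROPOSITION 7 (ROBUSTNESS): Fix $\alpha\in(0,1)$, $\Delta\ge3$, $\kappa\ge1$ and $\delta>0$. There exist $\epsilon>0$ and $n_0$ with the following property. Take a connected graph on $n\ge n_0$ points, with degrees in $[3,\Delta]$, edge weights in $[1,\kappa]$, damping factor $\alpha$ and $\bar y\in[0,1]$. Every $[0,1]$-valued field with $\frac1n\sum_i\epsilon_i\le\epsilon$ satisfies $\frac1n\sum_i\mathbb E(Y_i-\bar y)^2\le\delta$. ■

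PROOF: Choose an integer $L$ with $17\Delta/L+(1-\alpha)^{2L}\le\delta/4$, and take $n_0>\Delta^{L+1}$. Let $B$ be the ball of graph radius $L$ around a point $i$. Then $B\ne\mathcal X$, and $B$ has at least $L$ points whose degree within $B$ is at least three.

Iterating Eq. 1 gives $|f_i^B-\bar y|\le(1-\alpha)^L$. By Propositions 2(b) and 5, a $[0,1]$-valued harness on $B$ therefore satisfies $\mathbb E(Y_i-\bar y)^2\le\delta/4$.

We claim that there is $\eta>0$, depending only on the fixed parameters, such that $\max_{j\in B}\epsilon_j\le\eta$ implies $\mathbb E(Y_i-\bar y)^2\le\delta/2$. Otherwise take counterexamples with $\eta\to0$, restricted to $B$ and its neighbors. Along a subsequence the rooted graph is fixed, while the weights, $\bar y$ and the law of the labels converge.

For $j\in B$ and continuous $g$ not depending on $Y_j$, we have $|\mathbb E[\xi_jg]|\le A_{jj}\epsilon_j\|g\|_\infty$. So the limit is a harness on $B$ with $\mathbb E(Y_i-\bar y)^2\ge\delta/2$. This is a contradiction.

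By Markov's inequality, the hypothesis of the claim fails for at most a fraction $\Delta^{L+1}\epsilon/\eta$ of the points $i$. Each of these contributes at most one to the sum. It suffices to take $\epsilon=\eta\delta/(2\Delta^{L+1})$. ■

## 2 Additional Discussion

Zhu et al. (2003) obtained the harmonic solution by relaxing discrete labels to a Gaussian field. Gaussian models also underlie later derivations of damped propagation (Jia & Benson, 2021) and Bayesian learning on graphs (García Trillos et al., 2022). Richardson (2026) studies optimal linear updates when the covariance is uncertain. These works go from a model to a prediction rule, whereas we go from the rule to all models that produce it. Under the hypotheses of Proposition 4, the Gaussian relaxation is the only choice, up to scale and shift.

Fang et al. (2014) sought a probabilistic meaning for smoothness at each point, and left the discriminative constraints for future work. Their constraints relate the label distributions of individual points. They do not assert a joint law, so our results do not contradict theirs. Propositions 5 to 7 show what happens if one also asks that the solutions be posteriors of one joint law for all labeled sets.

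In probability, Eq. 3 goes back to Hammersley (1967). Williams (1973) developed the square-integrable theory, and Kingman (1985; 1986) constructed heavy-tailed variables with prescribed linear regressions. In one dimension there are many non-Gaussian harnesses, including integrable Lévy processes (Mansuy & Yor, 2005) and bounded stationary sequences (Bryc, 2001). We are not aware of an earlier classification on $\mathbb Z^d$ for $d\ge3$, or on $\mathbb Z^2$ with damping, even for stationary fields.

The closest characterizations assume more than Eq. 3.

- Bryc & Plucińska (1985) characterize infinite Gaussian sequences by linear conditional means together with non-random conditional variances. Here the needed statement about variances, Eq. 10, is derived.
- Hardin (1982) obtains spherical symmetry by requiring linear regression for all linear combinations of the variables. We condition only on coordinates.
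- Berestycki et al. (2020) and Aru & Powell (2022) characterize the continuum free field. They assume a domain Markov property, in which the residual field is independent of the exterior, together with conformal invariance or scaling assumptions.

We also borrow two ideas. The tail recursion in the proof of Proposition 4 is of the kind used by Bryc (1995). Eq. 4 is the classical tetrad condition for a one-factor model. The exception it describes is real: conjugate priors give non-Gaussian one-factor models with linear posterior means (Diaconis & Ylvisaker, 1979).

Eq. 14 amounts to reversibility of a noisy voter model (Granovsky & Madras, 1995). The Pólya urn and the Ising ring are its familiar solutions, and Proposition 6 supplies the complete list for constant $\alpha$.

Three questions remain open here. We do not know whether conditions (i) and (ii) can both be dropped from Proposition 4. We have not classified harnesses on infinite graphs with only finitely many points of degree at least three. Finally, the proof of Proposition 7 gives no explicit value of $\epsilon$.

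## 3 Additional Examples

### 3.1 Effect of branching

On the unit-weight line $\mathbb Z$, let $Y$ be the stationary symmetric $\pm1$ Markov chain with neighbor correlation $\rho\in(0,1)$. The conditional mean of $Y_i$ given the rest is $\frac{\rho}{1+\rho^2}(Y_{i-1}+Y_{i+1})$. So $Y$ is a harness with $\bar y=0$ and $1-\alpha=2\rho/(1+\rho^2)$, and it is not of the form in Eq. 8.

Consequently, among infinite connected regular graphs with unit weights and constant $\alpha\in(0,1)$, the line is the only one on which the conclusion of Proposition 4 fails.

### 3.2 Effect of graph size

Let $B=\mathcal X$ have $n\ge2$ points, and write $G=G^B$. Let $V$ be uniform on the unit sphere of $\mathbb R^n$, and put

$$Y=\tfrac12\mathbf 1+\frac{G^{1/2}V}{2\max_i\sqrt{G_{ii}}}.$$

Take $\bar y=1/2$. The reflection $Y_i\mapsto Y_i-2\xi_i/A_{ii}$ preserves this law, fixes the other coordinates, and reverses the sign of $\xi_i$. Hence $Y$ is a $[0,1]$-valued harness, and its largest variance is $1/(4n)$. So the order $1/n$ in Proposition 5 is optimal.

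Next, let $\psi$ be a smooth, compactly supported probability density. Add a small multiple of $\prod_i\psi''(y_i)$ to the density of $\mathcal N(0,G)$. The added term integrates to zero against any function that is affine in some coordinate, so the result is an error field. It changes $\mathbb E\prod_iR_i^2$ but not $\mathbb ER_1^{2n}$, so it is not elliptical at order $2n$. For comparison, Proposition 3 reaches order $n-1$ on kernel graphs of points drawn from a density.

### 3.3 Effect of heavy tails

In the stationary classification, finite variance cannot be replaced by a finite moment of any order $p\in[1,2)$. The following construction is in the spirit of Kingman's. Work on $\mathbb Z^d$ with unit weights and $\bar y=0$. Choose $K$ with $K^{2-p}>3$, and take $1-\alpha=1/K$. For a configuration $y$, write $\zeta_i(y)=(Ay)_i/A_{ii}$.

We build a tree of configurations, each carrying a mass. The root is the indicator of the origin and has mass one. Consider a node $y$ of depth $k$ and mass $w$. It has one child $y'$ for each site $i$ with $\zeta_i(y)\ne0$, except the site at which the node itself was created. The child agrees with $y$ off $i$, and is specified by

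$$\zeta_i(y')=-K^{k+1}\operatorname{sgn}\zeta_i(y),\qquad w'=w\,|\zeta_i(y)|\,K^{-k-1}.$$

Changing $y_i$ by $c$ changes $\zeta_i$ by $c$, and changes the other entries of $\zeta$ by $|c|/K$ in total. By induction, a node of depth $k$ has $\|\zeta\|_1\le2K^k$. For $k\ge1$, at most $3K^{k-1}$ of this norm lies off the site of its creation.

After the first level, the total mass therefore falls by a factor of at least $K^2/3$ per level. Also $\|y\|_1\le\|\zeta\|_1/\alpha\le3K^k$. Normalizing the masses gives a law with $\mathbb E\|y\|_1^p<\infty$ and finite expected support size.

For each site $i$, the nodes with $\zeta_i\ne0$ split into parent–child pairs that agree off $i$ and satisfy $w\zeta_i(y)+w'\zeta_i(y')=0$. So this law is a harness.

Finally, sum independent copies of it, one translated to each lattice point. The sum converges coordinatewise in $L^1$ and is a stationary harness. It has finite $p$th moments, because independent nonnegative variables satisfy $\mathbb E(\sum X_z)^p\le\sum\mathbb EX_z^p+(\sum\mathbb EX_z)^p$ for $1\le p\le2$.

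Almost surely only finitely many copies meet any one site, so each coordinate takes countably many values. If Eq. 8 held, this would force $\sigma=0$. Stationarity and $\alpha>0$ would then force the field to vanish, but its coordinates are not constant.
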